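# Zero Exploitability Does Not Imply Price Taking in Infinite Horizon Markov Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goktas, Zhao, Chen, and Greenwald (2025) solve infinite horizon exchange economies by minimizing the exploitability of a Markov pseudo-game in which prices are a function of the consumers' wealth. We ask whether this approach can be made to certify competitive equilibria, at least in large economies. For every discount factor $\gamma\ge0.9$ and every distribution of idiosyncratic endowment shocks that has finite mean and is bounded below, the answer is no. We construct arbitrarily large replicas of a one-bond economy, with linear utilities and position limits, in which an outcome of zero exploitability prices the bond forever at three times its unique competitive price.

We then consider one-commodity economies with Lipschitz concave utilities, bounded prices and portfolios, and a bounded number of consumer types. If the i.i.d. shocks have a density that is positive on the whole line, then per capita exploitability and per capita price-taking regret agree as the number $n$ of consumers grows. If a consumer's trades change the density of her next wealth by a factor of at most $\Lambda$, the two differ by at most $n^{-\alpha+o(1)}$, where $\alpha=\min\{1/2,\log(1/\gamma)/\log\Lambda\}$. We show that this worst-case exponent is optimal up to adding $1/\Lambda$ to $\log(1/\gamma)$.

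## 1 Introduction

In 1838, Augustin Cournot argued that traders who understand their influence on prices behave, once they are numerous, as if they had none. General equilibrium theory takes this behavior, called **price taking**, as a premise. Arrow and Debreu (1954) nonetheless obtained competitive equilibria from a game, by adding an auctioneer who chooses prices. The device works because the game is played once, so a consumer who deviates finds prices unchanged.

Radner (1972) extended competitive equilibrium to sequences of asset and spot markets, in which each consumer takes the entire price *process* as given. Recursive formulations, such as that of Prescott and Mehra (1980), describe this process by a function of an aggregate state. They preserve price taking by keeping a consumer's own holdings separate from that state.

Recently, Goktas, Zhao, Chen, and Greenwald (2025), henceforth GZCG, carried the auctioneer's game over to infinite horizon economies. Their state records each consumer's wealth, and prices are a function of the state. They propose to compute equilibria by minimizing **exploitability**, the players' total gain from unilateral deviations. Both in their game and in their definition of recursive Radner equilibrium, a deviating consumer takes the price *function* as given. Her portfolio moves tomorrow's state, and with it tomorrow's prices.

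GZCG's algorithm is guaranteed only to approach stationary points of exploitability. The strongest improvement one could hope for would find global minima. We ask what even that would deliver. Cournot's argument suggests nearly competitive outcomes whenever there are many consumers. Green (1980) showed that this intuition can fail in dynamic markets without noise, but a long line of work finds that noise makes individuals negligible, typically at rate $n^{-1/2}$ (see Appendix A). We show that in Markov exchange economies both the convergence and the rate can fail.

**Contributions.** In Section 3, we define the **competitive gap** of an outcome, the average gain available to a price-taking consumer. A market-clearing outcome has zero gap exactly when it generates a Radner equilibrium.

In Section 4, we construct a one-bond economy with linear utilities and position limits in which zero exploitability coexists with a gap that does not shrink under replication (Theorem 1). The construction needs $\gamma\ge0.9$. It works for every shock distribution that has finite mean and is bounded below, however smooth, with position limits scaled to the distribution. This covers bounded shocks, which GZCG assume, as well as lognormal ones.

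In Section 5, we prove that a density that is positive on the whole line restores convergence, under the boundedness conditions of Assumption 1 (Theorem 2). The result is quantitative and requires no continuity of prices or policies. We then give nearly matching lower bounds, using economies that depend on $n$ (Theorem 3). When likelihood ratios are bounded by $\Lambda$, the worst-case gap at zero exploitability has order $n^{-1/2}$ if $\gamma^2\Lambda<1$, and is polynomially larger if $\gamma^2\Lambda>1+1/\Lambda$. With Gaussian shocks of variance $\sigma^2$ and fixed $\gamma\ge0.9$, the population needed to guarantee a small gap is $\exp(\Theta(\sigma^{-2}))$ (Corollary 1).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$, and we denote the indicator of an event $E$ by $\mathbf 1[E]$. A prime marks next period's value of a variable. Logarithms are natural, and all policies are Borel measurable.

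**Terminology.** A distribution $\nu$ on $\mathbb R$ is **bounded below** if $\nu([c,\infty))=1$ for some $c$. If $\nu$ has a density $f>0$, the **likelihood ratio** of a shift $\delta$ is $L_\delta(x)=f(x-\delta)/f(x)$. For $\xi\sim\nu$ and bounded $g$, we have $\mathbb E\,g(\xi+\delta)=\mathbb E[L_\delta(\xi)g(\xi)]$.

## 3 Markov Exchange Economies

### 3.1 Model

We use the one-commodity case of GZCG's model. There are $n$ consumers, $k$ one-period assets, and a discount factor $\gamma\in(0,1)$. A **world state** $\omega$ follows an exogenous finite Markov chain and determines the asset returns $R(\omega)\in\mathbb R^k$. Asset prices lie in a compact set $Q\subset\mathbb R^k$.

The **type** of consumer $i$ consists of a utility function $u_i(x,\omega)$, a base endowment $e_i(\omega)$, and a compact convex portfolio set $Y_i\ni0$. The **state** is $s=(\omega,w)$, where $w\in\mathbb R^n$ lists the consumers' wealth. A consumer who buys $y\in Y_i$ at prices $q$ consumes $w_i-q\cdot y$, and her next wealth is
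$$w_i'=e_i(\omega')+\xi_i+R(\omega')\cdot y .$$
The **shocks** $\xi_i$ have a common distribution $\nu$ with finite mean. They are independent across consumers and dates, and independent of the world states.

**Assumption 1.** There are constants $B,\Delta,H$ such that:

1. each $u_i(\cdot,\omega):\mathbb R\to\mathbb R$ is increasing, concave, and 1-Lipschitz;
2. $|q\cdot y|\le B$, $|R(\omega)\cdot y|\le B$, and $|R(\omega)\cdot(y-\tilde y)|\le\Delta$, for all $i$, $\omega$, $q\in Q$, and $y,\tilde y\in Y_i$;
3. there are at most $H$ distinct types.

We allow negative consumption in order to accommodate shocks that are unbounded below. Theorem 1 does not rely on it.

### 3.2 Solution Concepts

A **Markov outcome** consists of portfolio policies $y_i(s)\in Y_i$ and a price policy $q(s)\in Q$. It **clears markets** if $\sum_iy_i(s)=0$ at every state. Given an outcome and an initial state $s$, we define three values for consumer $i$.

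- Her **value** $V_i(s)$ is her expected discounted utility under the outcome.
- Her **best-response value** $V_i^*(s)$ is the supremum of her value over her own Markov policies. The functions $q$ and $y_{-i}$ are held fixed, and the state responds to her deviation.
- Her **price-taking value** $V_i^{\rm pt}(s)$ is the supremum of her expected discounted utility over $Y_i$-valued plans adapted to all world states and shocks. Her own wealth follows her plan, but she pays the prices $q(s_t)$ along the *undisturbed* state process $(s_t)$.

The **state exploitability** and the **competitive gap** are, respectively,
$$\varphi(s)=\sum_{i}\big(V_i^*(s)-V_i(s)\big),\qquad \Gamma(s)=\frac1n\sum_{i}\big(V_i^{\rm pt}(s)-V_i(s)\big).$$
Every summand in both is nonnegative.

A **Radner equilibrium** is an adapted price process in $Q$, together with market-clearing plans that are optimal at those prices. A market-clearing Markov outcome generates one from $s$ if and only if $\Gamma(s)=0$.

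**Definition 1.** A **strategic equilibrium** is a market-clearing Markov outcome with $\varphi(s)=0$ at every state.

**Remark 1.** A strategic equilibrium is a recursive Radner equilibrium as GZCG define it. It also has zero exploitability at every state of their exchange economy Markov pseudo-game. Indeed, excess demands vanish, so their auctioneer earns zero at all prices, and their additional aggregate feasibility constraint only removes deviations from the consumers. Our lower bounds therefore apply to both of their notions. Our upper bound concerns $\varphi$ as defined here, without that additional constraint.

## 4 Failure of Price Taking

### 4.1 The Economy

The economy $\mathcal E(N,b)$ has a single riskless bond ($R\equiv1$), with prices in $Q=[0,4]$. World states are i.i.d. and uniform on $\{0,1,2\}$. There are $N$ copies of the following five consumers:

- a pair of **banks**, with utility $x$ and portfolio set $[-b,0]$, so that each can issue up to $b$ bonds;
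- three **households** $j\in\{0,1,2\}$, with portfolio set $[0,3b/2]$ and utility $\theta_{(j+\omega)\bmod3}\,x$, where $(\theta_0,\theta_1,\theta_2)=(1/8,3/8,1)$.

Base endowments are constant. When $\nu$ is bounded below, we take them large enough that consumption is positive at every attainable wealth, price, and portfolio.

**Theorem 1.** *Let $\gamma\in[0.9,1)$, and let $\nu$ have finite mean and be bounded below. There is $b>0$ such that the following hold in $\mathcal E(N,b)$ for every $N\ge2$.*

1. *In every Radner equilibrium, the bond price is almost surely $4\gamma/3$ at every date.*
2. *There are a strategic equilibrium and an initial state $s$ from which the bond price is almost surely $4\gamma$ at every date. Half as many bonds are issued as in a Radner equilibrium, and*
$$\Gamma(s)=\frac{3\gamma b}{5(1-\gamma)}.$$

The competitive outcome is also a strategic equilibrium of this economy. Exploitability is thus globally minimized at both outcomes, and cannot distinguish them.

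### 4.2 The Equilibrium

The banks form a cartel. In each pair, one bank issues $b$ bonds while the other stays idle. If both members of some pair turn up poorer than an idle bank can be, the economy reverts to competition. Wealth supplies all the memory required, because once every bank issues, some pair very likely looks that way again.

This threat alone is not enough. If the density of $\nu$ vanishes at its lower endpoint, an idle bank that issues $\tau$ bonds gains an amount of order $\tau$, but is caught with probability only $o(\tau)$. We therefore let an idle bank take over from its partner only when its wealth reaches a threshold. The prospect of its turn deters small deviations, and the threat of competition deters large ones. A suitable threshold exists for every distribution.

## 5 Convergence to Price Taking

### 5.1 Upper Bounds

The cartel relies on wealth levels that prove a deviation has occurred. When there are no such levels, exploitability does certify approximate price taking in large economies.

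**Theorem 2.** *Suppose Assumption 1 holds and $\nu$ has a density that is positive on $\mathbb R$. For every Markov outcome and every state $s$:*

1. *$|\Gamma(s)-\varphi(s)/n|\le\varepsilon_n$, for a sequence $\varepsilon_n\to0$ that depends only on $\gamma,B,\Delta,H$, and $\nu$.*
2. *If $\alpha\in(0,1/2]$ and $\lambda=\sup_{|\delta|\le\Delta}\big(\mathbb E\,L_\delta(\xi)^{1/(1-\alpha)}\big)^{1-\alpha}$ satisfies $\gamma\lambda<1$, then*
$$\Big|\Gamma(s)-\frac{\varphi(s)}n\Big|\le\frac{4B}{(1-\gamma)(1-\gamma\lambda)}\Big(\frac Hn\Big)^{\alpha}.$$

If $L_\delta\le\Lambda$ for all $|\delta|\le\Delta$, then $\lambda\le\Lambda^\alpha$, because $\mathbb E L_\delta=1$. Part 2 then applies to every $\alpha\le1/2$ with $\alpha<\log(1/\gamma)/\log\Lambda$.

### 5.2 Lower Bounds

This exponent has a natural explanation. Singling out one consumer among $n$ takes about $\log n/\log\Lambda$ periods of evidence, and a punishment delayed that long is discounted by $n^{-\log(1/\gamma)/\log\Lambda}$. A Markov outcome might seem unable to accumulate such evidence. However, the evidence can be stored in the portfolios of other consumers.

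For $\Lambda>1$, let $\nu_\Lambda$ have the staircase density $\frac{\Lambda-1}{\Lambda+1}\Lambda^{-|\lfloor x\rfloor|}$. It satisfies $L_\delta\le\Lambda$ for $|\delta|\le1$.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\Lambda>1$. Consider one-bond economies with $n$ consumers, linear utilities, and shocks $\nu_\Lambda$ that satisfy Assumption 1 with $(B,\Delta,H)=(2,1,3)$. Let $\Gamma_n$ be the supremum of $\Gamma(s)$ over these economies, their strategic equilibria, and their states. As $n\to\infty$ through multiples of four,*
$$\Gamma_n=\Omega(n^{-1/2})\quad\text{and}\quad\Gamma_n\ge n^{-\bar\alpha-o(1)},\qquad\text{where }\ \bar\alpha=\frac{\log(1/\gamma)+\log(1+1/\Lambda)}{\log(\Lambda+1)}.$$

By Theorems 2 and 3, the best exponent valid for this class lies between
$$\min\Big\{\frac12,\frac{\log(1/\gamma)}{\log\Lambda}\Big\}\quad\text{and}\quad\min\Big\{\frac12,\frac{\log(1/\gamma)+1/\Lambda}{\log\Lambda}\Big\}.$$
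Moreover, $\bar\alpha<1/2$ exactly when $\gamma^2\Lambda>1+1/\Lambda$. For $\gamma=0.95$ and $\Lambda=100$, the exponent is between $0.011$ and $0.014$.

The cartel also survives rare false accusations, which gives a tight statement for Gaussian shocks.

**Corollary 1.** *Fix $\gamma\in[0.9,1)$ and $\varepsilon\in(0,1)$. Consider economies with Gaussian shocks of variance $\sigma^2$ that satisfy Assumption 1 with $(B,\Delta,H)=(6,3/2,4)$. Let $n(\sigma)$ be the least population size from which on all their strategic equilibria have $\Gamma\le\varepsilon$ at every state. Then $\log n(\sigma)=\Theta(\sigma^{-2})$ as $\sigma\to0$.*

## 6 Conclusion

We have studied what exact minimization of exploitability can establish about a Markov exchange economy. With shocks that are bounded below, it need not establish price taking at any population size. With a positive density on the whole line and Assumption 1, it does so in the limit, though possibly very slowly. We make no claim about which equilibrium a particular learning algorithm selects. The competitive gap can, however, be estimated directly, by letting the adversary trade on an account that does not enter the state. The exact exponent for Gaussian shocks, and the best rates under strong risk aversion, remain open.

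## References

N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92, 2000.

N. Al-Najjar and R. Smorodinsky. Large nonanonymous repeated games. *Games and Economic Behavior*, 37, 2001.

K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 22, 1954.

S. Athey and K. Bagwell. Optimal collusion with private information. *RAND Journal of Economics*, 32, 2001.

P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton University Press, 2019.

P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. *NoDEA*, 27, 2020.

A. Cournot. *Recherches sur les principes mathématiques de la théorie des richesses*. Hachette, 1838.

D. Fudenberg, D. Levine, and W. Pesendorfer. When are nonanonymous players negligible? *Journal of Economic Theory*, 79, 1998.

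Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory*, 62, 2016.

D. Goktas, S. Zhao, Y. Chen, and A. Greenwald. Infinite horizon Markov economies. arXiv:2502.16080, 2025.

E. Green. Noncooperative price taking in large dynamic markets. *Journal of Economic Theory*, 22, 1980.

E. Green and R. Porter. Noncooperative collusion under imperfect price information. *Econometrica*, 52, 1984.

D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. *Annals of Applied Probability*, 30, 2020.

D. Levine and W. Pesendorfer. When are agents negligible? *American Economic Review*, 85, 1995.

G. Mailath and A. Postlewaite. Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 57, 1990.

M. Pai, A. Roth, and J. Ullman. An antifolk theorem for large repeated games. *ACM Transactions on Economics and Computation*, 5, 2016.

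E. Prescott and R. Mehra. Recursive competitive equilibrium: The case of homogeneous households. *Econometrica*, 48, 1980.

R. Radner. Existence of equilibrium of plans, prices, and price expectations in a sequence of markets. *Econometrica*, 40, 1972.

H. Sabourian. Anonymous repeated games with a large number of players and random outcomes. *Journal of Economic Theory*, 51, 1990.

## A Related Work

**Negligible agents.** The closest precedent is Green (1980). He showed that collusion can survive replication under exact observation, and gave conditions under which noisy aggregate information leads to price taking. Sabourian (1990), Al-Najjar and Smorodinsky (2001), and Pai, Roth, and Ullman (2016) prove related results for repeated games whose signals reveal little about a typical individual. Levine and Pesendorfer (1995) and Fudenberg, Levine, and Pesendorfer (1998) show that noise makes small agents negligible to a large player.

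In our setting, every consumer's wealth is public at every date, and portfolios can carry information forward. To our knowledge, the dependence of the convergence exponent on the discount factor is new. The orthogonality argument in Lemma 2 comes from the literature on pivotal agents (Mailath and Postlewaite, 1990). The threshold rule behind our $n^{-1/2}$ example is also standard there (Al-Najjar and Smorodinsky, 2000).

**Collusion.** Reversion to competition under imperfect monitoring is due to Green and Porter (1984), and rewards paid in future market share appear in Athey and Bagwell (2001). Theorem 1 combines these ideas using only current wealth as memory, for an arbitrary shock distribution bounded below and uniformly in the population size. Its thresholds are chosen as in Riesz's rising sun lemma.

**Mean field games.** Lacker (2020) uses a change of measure to prove qualitative convergence of closed-loop equilibria in diffusion games, and our proof of Theorem 2 uses a discrete-time version of that device. Cardaliaguet et al. (2019) obtain rates under monotonicity and smoothness conditions. Cardaliaguet and Rainer (2020) show that convergence can fail under long-run average payoffs. In these models payoffs depend on the empirical distribution of states, whereas our prices are arbitrary bounded functions of the entire state. Staircase noise is borrowed from differential privacy (Geng and Viswanath, 2016).

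## B Omitted Results and Proofs

Both constructions use the following observation. With a riskless bond and linear utility $\theta_tx$, a consumer's expected utility is her no-trade utility plus her **surplus**
$$\mathbb E\sum_{t\ge0}\gamma^t\big(\gamma\,\mathbb E_t\theta_{t+1}-\theta_tq_t\big)y_t .$$
Call $\gamma\,\mathbb E_t\theta_{t+1}/\theta_t$ her **reservation price**. A price taker is optimal exactly when, almost surely, she holds her largest position at prices below it and her smallest at prices above it. This rule is also a best response for any consumer whose wealth is ignored by all policies. Surplus is bounded, so for the other consumers it suffices to rule out one-period deviations at every state.

### B.1 Omitted Results and Proofs from Section 4

**Lemma 1.** *Let $\gamma\in[0.9,1)$, $\kappa=(1-\gamma)/1000$, and $N\ge2$. Suppose that $\Pr(\xi<0)\le\kappa/N$ and $\Pr(\xi>1/20)\le\kappa$. There is $b\in[1-\kappa,1]$, depending only on $\nu$, such that $\mathcal E(N,b)$ has a strategic equilibrium and a state $s$ with $\Gamma(s)\ge\frac1{2(1-\gamma)}$. If $\Pr(\xi<0)=0$, this equilibrium satisfies part 2 of Theorem 1.*

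*Proof.* **Thresholds.** The function $F(x)=\Pr(\xi\ge x)$ is nonincreasing and upper semicontinuous. Let $a$ maximize $F(x)+3x$ on $[0,1/20]$. Comparing with $x=0$ gives $F(a)\ge0.85-\kappa$. We claim that
$$F(a)-F(a+\tau)\ge3\tau\qquad(0\le\tau\le1/4).\tag{1}$$
If $a+\tau\le1/20$, this follows from maximality. Otherwise the left side is at least $0.85-2\kappa>3/4$.

Next let $b$ maximize $F(x)+F(x+a)/8+5x/4$ on $[0,1]$. The objective is at least $5/4$ at $x=1$ and at most $19/16$ on $[0,1/20]$. Hence $b>1/20$, so $F(b)\le\kappa$. Then $9\kappa/8+5b/4\ge5/4$, so $b\ge1-\kappa$. Maximality and the monotonicity of $F$ give
$$F(b-\tau)-F(b)\le\tfrac54\tau,\qquad F(a+b-\tau)-F(a+b)\le10\tau\qquad(0\le\tau\le b).\tag{2}$$

**The outcome.** A bank's *signal* is $z=w_i-e_i$, and the bank is *flagged* if $z<0$. A bank that issues $\tau$ bonds has next signal $\xi-\tau$. A state is an *alarm* if both banks of some pair are flagged.

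At an alarm, the price is $4\gamma/3$ and every bank issues $b$. Households with current slopes $1/8$, $3/8$, and $1$ buy $3b/2$, $b/2$, and $0$, respectively.

At any other state, the price is $4\gamma$. Households with slope $1/8$ buy $b$, and the others buy nothing. In each pair, the *active* bank issues $b$ and the *idle* bank issues nothing. Roles are assigned as follows:

- If neither bank is flagged, the first is active.
- If exactly one is flagged, the unflagged bank is active when its signal is at least $a$, and idle otherwise.

Markets clear at every state. The policies ignore household wealth, and the households' reservation prices are $4\gamma$, $4\gamma/3$, and $\gamma/2$. Hence the households are optimal.

**Values.** Fix a bank, and measure its surplus in units of $3\gamma b$. It earns $1$ when active, $0$ when idle, and $1/9$ at an alarm. These three roles form a Markov chain. Let $U_{\rm act},U_{\rm idle},U_{\rm al}\in[0,1/(1-\gamma)]$ be their values, and set
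$$G=U_{\rm act}-U_{\rm idle},\qquad D=U_{\rm idle}-U_{\rm al}.$$

From a non-alarm state, an alarm requires that some idle bank be flagged. Its probability $\chi$ is the same from all such states, and $\chi\le\kappa$. Let $r_1$ and $r_2$ be the probabilities of moving from active to idle and from idle to active. Roles are exchanged whenever no other pair raises an alarm, the active bank is flagged, and the idle bank's signal is at least $a$. Thus $r_1,r_2\ge(1-\kappa)^2(0.85-\kappa)\ge0.84$.

Subtracting the two value equations gives $G=1+\gamma(1-\chi-r_1-r_2)G$. Since $\chi+r_1+r_2-1\in[0.68,1]$, we obtain $1/2\le G\le2/3$.

An alarm ends with probability at most $2\kappa$ per period. Therefore
$$(1-\gamma)U_{\rm idle}=\gamma(r_2G-\chi D)\ge0.377,\qquad(1-\gamma)U_{\rm al}\le\tfrac19+0.002 .$$
It follows that $D\ge2$. Also $\kappa D\le0.001$ and $\kappa\le10^{-4}$.

**Deviations.** The bank's next signal $z$ matters only if no other pair raises an alarm. This event is independent of both signals in its own pair. On this event there are two cases.

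- If its partner is flagged, its continuation value is $U_{\rm al}+D\,\mathbf 1[z\ge0]+G\,\mathbf 1[z\ge a]$.
- If its partner is not flagged, its continuation value is $U_{\rm act}$ or $U_{\rm idle}$, and depends on $z$ only through $\mathbf 1[z\ge0]$.

Let $\tau\in(0,b]$. Suppose first that an idle bank issues $\tau$, gaining $\tau/b$. Put $g_0=F(0)-F(\tau)$ and $g_1=F(a)-F(a+\tau)$. With probability at least $1-\kappa$ no other pair raises an alarm, and with probability at least $1-\kappa$ its partner is flagged. Its discounted loss is therefore at least
$$\gamma(1-\kappa)\big[(1-\kappa)(Dg_0+Gg_1)-\kappa Gg_0\big]\ge1.7g_0+0.44g_1 .$$
If $\tau\le1/4$, this is at least $1.32\tau>\tau/b$, by (1). If $\tau>1/4$, then $g_0\ge1-2\kappa$, so the loss exceeds $1\ge\tau/b$.

Suppose next that an active bank issues $b-\tau$, giving up $\tau/b\ge\tau$. Its partner is flagged with probability at most $\kappa$. By (2), it gains at most
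$$\tfrac54G\tau+\kappa\big(\tfrac54D+10G\big)\tau<0.84\,\tau .$$

Suppose finally that a bank issues $b-\tau$ at an alarm, giving up at least $\tau/9$. Since $N\ge2$, another pair renews the alarm with probability at least $1-2\kappa$. By (2) and $D\ge G$, the bank gains at most $2\kappa(\tfrac54D+10G)\tau<0.004\,\tau$.

Every deviation by a bank is thus unprofitable, and the outcome is a strategic equilibrium.

**The gap.** Let $s$ be a state at which all signals are zero. Households are optimal as price takers. A price-taking bank always issues $b$, so each pair forgoes $3\gamma b$ at every non-alarm date. Hence
$$\Gamma(s)=\frac{3\gamma b}{5}\sum_{t\ge0}\gamma^t\Pr(s_t\text{ is not an alarm})\ge\frac{3\gamma b}{5\,(1-\gamma(1-\chi))}\ge\frac1{2(1-\gamma)}.$$
If $\Pr(\xi<0)=0$, then $\chi=0$ and almost surely no alarm ever occurs. ∎

*Proof of Theorem 1.* At a price below $4\gamma/3$, price-taking households demand at least $3bN$ bonds, while banks supply at most $2bN$. At a higher price, banks supply $2bN$, while households demand at most $3bN/2$. So the price must be $4\gamma/3$, at which $2bN$ bonds are issued. This proves part 1.

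For part 2, absorb a constant into the base endowments so that $\xi\ge0$. Then choose the unit of the commodity so that $\Pr(\xi>1/20)\le\kappa$. Utilities are linear, so this changes no preferences. Lemma 1 now applies, with the same $b$, to every $N\ge2$. ∎

### B.2 Omitted Results and Proofs from Section 5.1

Fix a Markov outcome, and assume without loss of generality that $H\le n$. Let $C=2B/(1-\gamma)$, and let $A_i(\omega,v)$ be consumer $i$'s value from never trading, given current wealth $v$. Trading changes consumption by at most $2B$ per date, and not trading is feasible. Hence each optimal value below lies between $A_i$ and $A_i+C$.

We compare both $V_i^*$ and $V_i^{\rm pt}$ with the value $W_i(s,v)$ of an *outsider*. The outsider has $i$'s type and wealth $v$, receives her own independent shocks $\hat\xi\sim\nu$, and does not affect the state:
$$W_i(s,v)=\max_{y\in Y_i}\Big\{u_i(v-q(s)\cdot y,\omega)+\gamma\,\mathbb E\,W_i\big(s',\,v_y(\hat\xi)\big)\Big\}.\tag{3}$$
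Here $s'$ is the undisturbed next state, and $v_y(x)=e_i(\omega')+x+R(\omega')\cdot y$. The function $W_i$ depends only on $i$'s type, and is 1-Lipschitz in $v$.

Let $s^y$ be the next state when $i$ deviates to $y$. It is obtained from $s'$ by replacing $\xi_i$ with $\xi_i+\delta$, where $\delta=R(\omega')\cdot(y-y_i(s))$. Then
$$V_i^*(s)=\max_{y\in Y_i}\Big\{u_i(w_i-q(s)\cdot y,\omega)+\gamma\,\mathbb E\,V_i^*(s^y)\Big\}.\tag{4}$$
Both maximands are continuous in $y$. For (4), this is because translation of a density is continuous in $L^1$. The usual contraction and measurable selection arguments therefore justify both equations and supply Borel maximizers.

Fix $s$ and $\omega'$, so that $s'$ is a function of $\xi=(\xi_1,\dots,\xi_n)$. Define
$$g_i(x,v)=\mathbb E[W_i(s',v)\mid\xi_i=x]-\mathbb E\,W_i(s',v),\qquad d_i(x)=\sup_{v\in\mathbb R}|g_i(x,v)|.$$

**Lemma 2.** *For all $s$ and $\omega'$, we have $d_i\le C$ and $\sum_i\mathbb E\,d_i(\xi_i)^2\le HC^2$.*

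*Proof.* Fix a type, and drop its subscript from $W$, $A$, and $u$. The function $\Psi(\xi,v)=W(s',v)-A(\omega',v)$ takes values in $[0,C]$, which gives $d_i\le C$.

Let $\dot u$ be the right derivative of $u(\cdot,\omega')$. By (3) and the concavity of $u$, the upper right derivative of $W(s',\cdot)$ at $v$ lies in $[\dot u(v+B),\dot u(v-B)]$. So the corresponding derivative $\dot\Psi(\xi,v)$ lies in an interval that does not depend on $\xi$, of length $h(v)=\dot u(v-B)-\dot u(v+B)$. As $\dot u$ is monotone with values in $[0,1]$, we have $\int h\le2B$.

For square-integrable $X(\xi)$, write $P_iX=\mathbb E[X\mid\xi_i]-\mathbb EX$. By independence, the $P_i$ are projections onto mutually orthogonal subspaces, so $\sum_i\mathbb E(P_iX)^2\le\operatorname{Var}X$. Since $\Psi$ is Lipschitz in $v$, each consumer $i$ of the given type satisfies
$$d_i(\xi_i)\le|P_i\Psi(\cdot,0)|+\int|P_i\dot\Psi(\cdot,v)|\,dv .$$
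A random variable confined to an interval has standard deviation at most half the interval's length. Summing over consumers of this type, Minkowski's inequality yields
$$\Big(\sum_i\mathbb E\,d_i(\xi_i)^2\Big)^{1/2}\le\frac C2+\frac12\int h\le C .$$
Squaring and summing over types completes the proof. ∎

*Proof of Theorem 2.* **Price takers and outsiders.** For any $y$, conditionally on $s$ and $\omega'$,
$$\mathbb E\,W_i(s',v_y(\xi_i))-\mathbb E\,W_i(s',v_y(\hat\xi))=\mathbb E\,g_i(\xi_i,v_y(\xi_i)),$$
which is at most $\mathbb E\,d_i(\xi_i)$ in absolute value. Consider a price-taking plan with wealth $v_t$ and consumption $x_t$. Write $d_{i,t}$ for the value of $d_i$ in the transition from date $t$. By (3),
$$u_i(x_t,\omega_t)\le W_i(s_t,v_t)-\gamma\,\mathbb E_tW_i(s_{t+1},v_{t+1})+\gamma\,\mathbb E_td_{i,t}.$$
For the plan that uses the maximizer in (3), the reverse inequality holds with $-d_{i,t}$ in place of $d_{i,t}$. Telescoping gives
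$$|V_i^{\rm pt}(s)-W_i(s,w_i)|\le\sum_{t\ge0}\gamma^{t+1}\mathbb E\,d_{i,t}.$$
The undisturbed state process is the same for all consumers. Hence Lemma 2 and the Cauchy–Schwarz inequality give
$$\frac1n\sum_i|V_i^{\rm pt}(s)-W_i(s,w_i)|\le\frac{C}{1-\gamma}\Big(\frac Hn\Big)^{1/2}.\tag{5}$$

**Deviators and outsiders.** Let $\rho_i(s)=|V_i^*(s)-W_i(s,w_i)|\le C$. At $v=w_i$, equations (3) and (4) have the same current utility. So for one of their two maximizers $y$,
$$\rho_i(s)\le\gamma\,\big|\mathbb E\,V_i^*(s^y)-\mathbb E\,W_i(s',v_y(\hat\xi))\big| .$$
Consumer $i$'s wealth in $s^y$ is $v_y(\xi_i)$, and
$$\mathbb E\,W_i(s^y,v_y(\xi_i))-\mathbb E\,W_i(s',v_y(\hat\xi))=\mathbb E\,g_i(\xi_i+\delta,v_y(\xi_i)).$$
Consequently,
$$\rho_i(s)\le\gamma\,\mathbb E\big[\rho_i(s^y)+d_i(\xi_i+\delta)\big]=\gamma\,\mathbb E\big[L_\delta(\xi_i)\big(\rho_i(s')+d_i(\xi_i)\big)\big].\tag{6}$$

Fix $\alpha\in(0,1/2]$ and $M\in[1,\infty]$, and define
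$$\lambda_M=\sup_{|\delta|\le\Delta}\big\|\min\{L_\delta,M\}\big\|_{1/(1-\alpha)},\qquad\zeta_M=\sup_{|\delta|\le\Delta}\mathbb E(L_\delta-M)^+,$$
with norms taken under $\nu$. Applying Hölder's inequality to (6) gives
$$\rho_i(s)\le\gamma\lambda_M\Big(\mathbb E\big(\rho_i(s')+d_i(\xi_i)\big)^{1/\alpha}\Big)^{\alpha}+2C\zeta_M .$$
Let $\Phi=\sup_s\big(\frac1n\sum_i\rho_i(s)^{1/\alpha}\big)^{\alpha}\le C$. As $1/\alpha\ge2$, Lemma 2 gives $\big(\frac1n\sum_i\mathbb E\,d_i^{1/\alpha}\big)^\alpha\le C(H/n)^\alpha$. The state $s'$ is again common to all consumers, so Minkowski's inequality yields
$$\Phi\le\gamma\lambda_M\big(\Phi+C(H/n)^\alpha\big)+2C\zeta_M.\tag{7}$$

**Combining the estimates.** We have $\Gamma(s)-\varphi(s)/n=\frac1n\sum_i(V_i^{\rm pt}(s)-V_i^*(s))$. Its absolute value is at most $\Phi$ plus the right side of (5).

For part 2, take $M=\infty$ in (7), so that $\Phi\le C(H/n)^\alpha/(1-\gamma\lambda)$. Since $\lambda\ge1$ and $\alpha\le1/2$, the right side of (5) obeys the same bound.

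For part 1, note that $\mathbb E(L_\delta-M)^+=\int(f(x-\delta)-Mf(x))^+dx$ is continuous in $\delta$ and decreases to zero as $M\to\infty$. By Dini's theorem, $\zeta_M\to0$. For finite $M$ we have $\lambda_M\le M^\alpha$, so we can choose $\alpha>0$ with $\gamma\lambda_M\le\sqrt\gamma$. Then (7) gives
$$\Phi\le\frac{C(H/n)^\alpha+2C\zeta_M}{1-\sqrt\gamma}.$$
Let $n\to\infty$ and then $M\to\infty$. ∎

### B.3 Omitted Results and Proofs from Section 5.2

*Proof of Theorem 3.* Let $n=4N$ and $p=1/(\Lambda+1)<1/2$. As before, a consumer's signal is $w_i-e_i$, and a bank is flagged if its signal is negative. Under $\nu_\Lambda$, a bank that issues $\tau\in[0,1]$ is flagged next period with probability $p+(1-2p)\tau$.

**The economy.** Its parameters are a horizon $T\ge1$ and markups $m_0,\dots,m_{T-1}\in(0,1]$. The world state is a date $t\in\{0,\dots,T+1\}$, which advances deterministically, with $T+1$ absorbing. Prices lie in $[0,2]$. There are three types, all with linear utility:

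- $N$ *banks* have portfolio set $[-1,0]$ and slope $1$.
- $2N$ *savers* have portfolio set $[0,1]$ and slopes $\theta_T=\theta_{T+1}=1$ and $\theta_t=\gamma\theta_{t+1}/(\gamma+m_t)$ for $t<T$.
- $N$ *buyers* have portfolio set $[0,1]$, slope $1/2$ through date $T$, and slope $1$ afterwards.

Both of our outcomes have the following form. At $t<T$, the price is $\gamma+m_t$ and the savers buy whatever the banks issue. At $T$, the price lies in $[\gamma,2\gamma]$, each bank issues one bond, and each buyer buys one. At $T+1$, the price is $\gamma$ and no one trades.

The policies will ignore the buyers' wealth, so the buyers are optimal. Savers earn zero surplus. They cannot earn more, because the price is never below their reservation price. Banks are optimal from date $T$ on.

At $t<T$, the policies will depend on a bank's next wealth only through its flag. Its payoff is then affine in the amount it issues, with slope
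$$m_t-\gamma(1-2p)X,\tag{8}$$
where $X$ is its expected loss in continuation surplus from being flagged. It remains to specify the banks' behavior and the date-$T$ price, and to check the sign of (8).

**The first bound.** Take $T=1$. Let $k^*$ be a mode of the binomial distribution with parameters $(N-1,p)$, and let $\pi$ be its probability. By Chebyshev's inequality, three quarters of the mass lies on at most $3\sqrt N$ integers, so $\pi\ge1/(4\sqrt N)$.

Let no bank issue at date 0. Set the date-1 price to $2\gamma$ if at most $k^*$ banks are flagged, and to $\gamma$ otherwise. Then $X=\gamma\pi$, so (8) vanishes for $m_0=\gamma^2(1-2p)\pi$, and the outcome is a strategic equilibrium. A price-taking bank would gain $m_0$. Hence $\Gamma\ge m_0/4=\Omega(n^{-1/2})$ at date 0.

**The second bound.** Fix $\eta\in(0,1/4)$, and let $N$ be large. Set
$$r=2\lceil N^\eta\rceil+1,\qquad J=\lfloor N/(2r)\rfloor,\qquad K_t=J\big((1+\eta)p\big)^t .$$
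Let $T$ be the largest integer with $K_T\ge N^\eta$. Then $K_T=\Theta(N^\eta)$ and $1\le T\le\log N/\log\frac1{(1+\eta)p}$. Define, backwards in time,
$$\ell_T=\gamma/K_T,\qquad m_t=(1-\eta)\gamma(1-2p)\ell_{t+1},\qquad\ell_t=m_t+\gamma p\,\ell_{t+1}.$$
We have $(1-\eta)\gamma(1-p)\ell_{t+1}\le\ell_t\le\ell_{t+1}$. So all these numbers lie between $N^{-O(1)}$ and $1$.

Choose $J$ banks to be *monitored*, and assign to each its own $r$ savers, called its *recorders*. At date 0, every monitored bank is a *candidate*. At later dates, a monitored bank is a candidate if it is flagged and a majority of its recorders have signals at least $1$. Behavior at $t<T$ is as follows.

- If there are at most $K_t$ candidates, they are the *suspects*. Otherwise there are no suspects.
- Suspects issue nothing, and all other banks issue one bond.
- A recorder buys one bond if her bank is a suspect, and none otherwise.
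- The remaining savers share the residual supply equally.

The last step is feasible. With $j\le J$ suspects, the residual is $N-(r+1)j\in[0,N]$, and at least $N$ savers remain. At date $T$, if there are $j$ candidates, the price is $2\gamma-\gamma\min\{1,j/K_T\}$.

The indicator that a recorder's signal is at least $1$ differs from her last purchase with probability $p$. By Hoeffding's inequality, a majority of a bank's recorders is wrong with probability at most $\exp(-r(1-2p)^2/2)$. Call a quantity *negligible* if it is $\exp(-\Omega(N^\eta))$, uniformly over states.

The flag of an unmonitored bank never matters. The flag of a monitored non-suspect matters only if its recorders' majority is wrong. In both cases $|X|$ is negligible, so (8) is positive and issuing one bond is optimal.

Now fix any state at date $t<T$ and a suspect $i$. There are at most $K_t$ suspects. Compare the continuations in which $i$ is and is not flagged at $t+1$, using the same values of all other shocks. In an *ideal* continuation, non-suspects never become candidates, and each suspect remains one for as long as its shocks are negative.

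Call a realization *bad* if some recorder majority is wrong, or if at some date $t'\in(t,T]$ the ideal number of candidates other than $i$ exceeds $K_{t'}-1$. Given at most $K_{t'-1}$ such banks at the preceding date, this number is binomial with mean at most $K_{t'}/(1+\eta)$. Since $K_{t'}\ge N^\eta$, Chernoff's inequality and a union bound show that bad realizations have negligible probability.

On all other realizations, both continuations are ideal, and the other banks have the same status in both. The date-$T$ price is then linear in the number of candidates. So being flagged costs bank $i$ the markup at each date before $T$ at which it remains a suspect, and a further $\gamma/K_T$ if it is still a candidate at $T$. By the recursion above, the expected discounted value of this ideal loss is $\ell_{t+1}$.

Surpluses are bounded, so $X-\ell_{t+1}$ is negligible. Up to a negligible term, (8) therefore equals $-\eta\gamma(1-2p)\ell_{t+1}$, and it is negative for large $N$. Suspects are optimal, and the outcome is a strategic equilibrium.

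At date 0, each of the $J$ monitored banks would gain at least $m_0$ as a price taker. Therefore
$$\Gamma\ge\frac{Jm_0}{4N}=\Omega\Big(N^{-2\eta}\big((1-\eta)\gamma(1-p)\big)^T\Big)=\Omega(N^{-\alpha_\eta}),$$
where
$$\alpha_\eta=2\eta+\frac{\log\big((1-\eta)\gamma(1-p)\big)}{\log\big((1+\eta)p\big)}.$$
Since $\alpha_\eta\to\bar\alpha$ as $\eta\to0$, the theorem follows. ∎

*Proof of Corollary 1.* For Gaussian shocks, $\lambda=\exp\big(\frac{\alpha}{1-\alpha}\cdot\frac{\Delta^2}{2\sigma^2}\big)$. Taking $\alpha=\min\{1/2,\ \sigma^2\log(1/\gamma)/(2\Delta^2)\}$ gives $\gamma\lambda\le\sqrt\gamma$. Theorem 2 then shows that $\log n(\sigma)=O(\sigma^{-2})$.

For the lower bound, absorb a constant into the base endowments so that the shocks have mean $1/40$. Each of the two tail probabilities in Lemma 1 is then at most $\exp(-1/(3200\sigma^2))$. The lemma applies whenever $2\le N\le\kappa\exp(1/(3200\sigma^2))$. It gives an economy in the stated class with $5N$ consumers, and a strategic equilibrium whose gap is at least $5>\varepsilon$ at some state. Hence $\log n(\sigma)=\Omega(\sigma^{-2})$. ∎
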